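# What the Maximal Deviation Measures: An Area Law for Learning Machines

Claude

*Autonomous unpublished manuscript*

**Abstract**

The maximal deviation between the error rates on two randomly labeled data sets, used by Vapnik, Levin and Le Cun to measure capacity, is shown to be an area under a curve of test errors. For every machine, input distribution and task, the test error of empirical risk minimization, averaged over the rate of injected label noise, exceeds the clean training error by exactly half the expected deviation. Every other learner is matched within a factor 4, on all targets at once, by a penalized minimizer. For large samples the factor is 2, and this is optimal. A similar law holds for learning curves at a fixed noise rate.

## 1 Introduction.

The capacity of a learning machine is often assessed by letting it fit random labels (Vapnik, Levin and Le Cun, 1994; Koltchinskii, 2001; Bartlett, Boucheron and Lugosi, 2002). The result is then inserted in an upper bound on the test error. Such a bound can be far from the truth. For a machine of VC-dimension $h$ it is typically of order $\sqrt{h/l}$, while the error on a learnable task may be of order $h/l$.

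Let the machine be a set $\mathcal F$ of rules with values $\pm1$, satisfying the usual measurability conditions. Draw $n=2l$ inputs independently from $P(x)$ and label them by fair coins. If $\nu_1,\nu_2$ are the frequencies of error on the two halves of the sample, the measured quantity is the expectation of

$$\xi_l=\sup_{f\in\mathcal F}\big(\nu_1(f)-\nu_2(f)\big).\tag{1}$$

In their Section 6.1, Vapnik, Levin and Le Cun consider three tasks, in which the labels of a target rule are flipped with probability $0$, $1/4$ and $1/2$. They find nearly the same deviation on all three and keep only the last, on which nothing can be learned. This suggests a question: *is the number measured on the last task determined by how well the others can be learned?* They were motivated by the qualitative theorem that consistency is equivalent to uniform convergence (Vapnik and Chervonenkis, 1989). We ask for a quantitative equivalence, valid for each machine and each distribution.

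The answer appears when the three tasks are joined into a path. Flip each training label with probability $\rho$, minimize the empirical risk, and test on clean labels. With the conventions of Section 2,

$$2\int_0^{1/2}\big(\text{test error at noise rate }\rho\big)\,d\rho=\text{clean training error}+\tfrac12E\xi_l.\tag{2}$$

This identity is elementary. Our main results are converses: no learner can reduce the area by more than a constant factor on all targets, and for large samples we find the exact factor.

Lower bounds on learning under a given distribution are known for particular machines (e.g. Sabato, Srebro and Tishby, 2013). Abbara et al. (2020) compare random labels with teacher-generated labels for Gaussian inputs. In sequential prediction of adversarial labels, the deviation has an exact meaning as a regret (Cover, 1965; Cesa-Bianchi et al., 1997), and our prediction rule is modeled on Cover's. Identities obtained by integrating over a noise level are known in coding as area theorems (Méasson et al., 2009).

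The closest work concerns additive noise. Following the information-theoretic treatment of Gaussian suprema by Liu (2025), Zadik (2026) writes the Gaussian width of a set as the integrated squared error of maximum likelihood. He compares it with the integrated Bayes error, up to universal constants. Liu and Zadik (2026) treat Bernoulli processes through additive Cauchy noise. The plan of comparing two areas comes from these works. To our knowledge, the laws for flipped and missing labels are new, as is the optimal constant in the Gaussian comparison itself (Theorem 4).

Section 2 states the identity. Section 3 treats arbitrary learners, and Section 4 gives the exact constant. Section 5 varies the size of the training set instead of the noise. Section 6 gives extremal examples. The remaining proofs are in the appendices.

## 2 The Area Law.

Fix the inputs $x_1,\dots,x_n$, and let $T\subset\{\pm1\}^n$ be the set of labelings that the machine realizes on them. Throughout, $\varepsilon$ is uniform on $\{\pm1\}^n$. Given the inputs, the expectation of (1) is

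$$R=\frac1nE\max_{f\in T}\,\varepsilon\cdot f,\qquad\text{so that}\quad E\xi_l=ER.\tag{3}$$

Let $z\in\{\pm1\}^n$ be any vector of clean labels. Obtain $y$ by flipping its coordinates independently with probability $\rho$, and put $t=1-2\rho$.

**Definition:** A *learner* produces, for each $i$, a possibly random guess $\hat y_i\in\{\pm1\}$ from the labels $y_j$, $j\ne i$. It may use all the inputs, the value of $t$, and any knowledge of $\mathcal F$ and $P$. Its error and its *area* are

$$p(z,t)=\frac1n\sum_{i=1}^nP\{\hat y_i\neq z_i\},\qquad a(z)=\int_0^1p(z,t)\,dt.\tag{4}$$

When the pairs $(x_i,z_i)$ are drawn independently from a task, $Ep(z,t)$ is the ordinary test error after training on $n-1$ noisy examples.

Let $\nu(f,y)$ be the fraction of coordinates on which $f$ and $y$ differ. For a penalty $c:T\to\mathbb R$ put

$$m(y)=\min_{f\in T}\big(\nu(f,y)+c(f)\big).$$

Let $m_i^\pm$ be the values of $m$ when $y_i$ is set to $\pm1$. They differ by at most $1/n$.

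**Definition:** The *minimizer with penalty $c$* guesses $\hat y_i=+1$ with probability $\frac12+\frac n2(m_i^--m_i^+)$.

For $c=0$ this is empirical risk minimization with a natural treatment of ties. If all rules with the fewest errors on the other $n-1$ examples agree at $x_i$, their common value is returned. Otherwise a fair coin is tossed.

**Theorem 1.** *For every $z\in\{\pm1\}^n$, the minimizer with penalty $c$ has area*

$$a(z)=m(z)+\frac12E\max_{f\in T}\Big(\frac{\varepsilon\cdot f}{n}-2c(f)\Big).\tag{5}$$

*In particular, for $c=0$ the area is $R/2$ for every target $z\in T$.*

Averaging the case $c=0$ over the sample gives (2), for every task, whether or not the machine can realize it. Thus the gap between the averaged test error and the clean training error is exactly independent of the difficulty of the task. If one target in $T$ is learned better than another at some noise rate, it is learned worse at some other rate.

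## 3 Learners that Do Not Minimize the Empirical Risk.

A learner that knows the noise rate, uses a prior, or predicts with rules outside the machine is not subject to (5). The next theorem limits what it can gain.

**Theorem 2.** *The area function of any learner satisfies*

$$E\max_{f\in\{\pm1\}^n}\Big(\frac{\varepsilon\cdot f}{n}-8a(f)\Big)\le0.\tag{6}$$

*Consequently, the minimizer over $\{\pm1\}^n$ with penalty $4a$ has, for every $z$, an area of at most*

$$\min_f\big(\nu(f,z)+4a(f)\big)\le4a(z).$$

*Moreover, for every machine,*

$$\frac R8\le\inf_{\text{learners}}\ \max_{f\in T}a(f)\le\frac R2.\tag{7}$$

Inequality (6) says that every learning algorithm gives rise to a uniform convergence bound, in which the complexity of a rule is the algorithm's own area on that rule. We do not claim that this penalty is easy to compute.

Vapnik, Levin and Le Cun end by observing that a multilayer network searches only an "active" part of its set of functions, and that a notion of capacity is needed for that part. Theorem 2 supplies one. For any algorithm, the set of labelings $\{f:a(f)\le\delta\}$ has deviation at most $8\delta$. Conversely, every set with deviation at most $2\delta$ is learned with area at most $\delta$.

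## 4 The Exact Constant for Large Samples.

In (7) the hardest target may depend on the inputs. We now fix the target before the inputs are drawn. For a sequence of learners and a rule $f$, let $A_n(f)$ be the expected area on the labels $z_i=f(x_i)$.

**Theorem 3.** *Fix $P(x)$ and any sequence of learners.*

*(a) Let $F$ be a finite set of rules, with $\limsup\sqrt n\,A_n(f)\le\alpha(f)<\infty$ for $f\in F$. Then the expected areas $A_n'$ of the minimizer over $F$ with penalty $2\alpha(f)/\sqrt n$ satisfy $\limsup\sqrt n\,A_n'(f)\le2\alpha(f)$ for all $f\in F$.*

*(b) If $\mathcal F$ has finite VC-dimension, then $w=\lim\sqrt n\,E\xi_l$ exists, and*

$$\liminf_{n\to\infty}\sqrt n\,\sup_{f\in\mathcal F}A_n(f)\ge\frac w4.\tag{8}$$

*The constant $1/4$ cannot be increased, even for machines of VC-dimension one.*

Empirical risk minimization attains $w/2$ on every target. Its greatest possible asymptotic loss against the best learner is therefore exactly a factor 2.

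The proof rests on an inequality of independent interest. Let $Z$ take finitely many values in $\mathbb R^d$, let $G'$ be an independent standard normal vector, and put

$$D(s)=E\,\big|Z-E(Z\mid sZ+G')\big|^2.$$

**Theorem 4.** *For every joint distribution of $Z$ and a standard normal vector $G$,*

$$E\,G\cdot Z\le\int_0^\infty D(s)\,ds.\tag{9}$$

*The right side cannot be multiplied by a universal constant less than one.*

Taking $Z$ to be the maximizer of $G\cdot z$ over a finite set bounds the Gaussian width of that set. The proof uses a comparison in the convex order in place of chaining.

## 5 Learning Curves at a Fixed Noise Rate.

We now fix $t$ and vary the amount of data. Each noisy label is shown to the learner independently with probability $q$, so that the training set has about $qn$ examples. Let $p(z,q,t)$ be the error, defined as in (4), and put

$$S_t=\inf_{\text{learners}}\ \max_{f\in T}\int_0^1p(f,s^2,t)\,ds.$$

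This is the optimal area under the learning curve, plotted against the square root of the fraction of labels used.

**Theorem 5.** *For every machine, all inputs and $0<t\le1$,*

$$\frac{\sqrt{1-t^2}}8\,R\le S_t\le\frac Rt.\tag{10}$$

*For noise-free labels,*

$$S_1\le R\le4S_1\sqrt{1+\ln(1/S_1)},\tag{11}$$

*and the order of the logarithmic factor cannot be improved.*

For the intermediate task, with $\rho=1/4$, this gives $R/10\le S_{1/2}\le2R$. The experiment on random labels therefore measures the area under the best learning curve for that task, within universal constants.

This also relates the two familiar regimes. For $h\le n$, a curve equal to $\min(1,h/k)$ at training size $k$ has area $2\sqrt{h/n}-h/n$.

## 6 Control Examples

### 6.1 The minimizer can be optimal

For $T=\{f,-f\}$, the minimizer is the Bayes rule for the uniform prior at every noise rate. The upper bound in (7) is then an equality.

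### 6.2 The factor 2 is necessary

Let $P$ be uniform on $N$ cells. Let $f_k$ equal $+1$ on cell $k$ and $-1$ elsewhere, for $k=1,\dots,N$. This machine has VC-dimension one. The minimizer selects the cell with the largest sum of labels, and a wrong selection has error $2/N$.

Let $g_1,\dots,g_N$ be independent standard normal variables, and put $t=s\sqrt{N/n}$. By the central limit theorem, the error of the minimizer tends, as $n\to\infty$, to

$$\frac2N\,\theta(s),\qquad\theta(s)=P\{\max_{k\ge2}g_k>g_1+2s\}.$$

By Theorem 1, its area multiplied by $\sqrt{nN}$ tends to $E\max_kg_k$.

Put $s_0=\sqrt{(\ln N)/2}$. Consider the learner that answers $-1$ when $s\le s_0$, with error $1/N$, and uses the minimizer otherwise. For every target, its area multiplied by $\sqrt{nN}$ tends to

$$s_0+E\max_kg_k-2\int_0^{s_0}\theta(s)\,ds.$$

As $N\to\infty$, the ratio $\max_kg_k/(2s_0)$ tends to one in probability and in mean. The last two terms are therefore each $(2+o(1))s_0$, and the expression is $(1+o(1))s_0$. This is asymptotically half the value for the minimizer, which proves that (8) is optimal.

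The same calculation applies to fixed inputs divided equally among the cells. Hence the constant 8 in (6) cannot be replaced by one below 4.

### 6.3 Noise-free labels

Take the same machine with exactly $N$ inputs in each cell. Then $R$ is $2/N^2$ times the expected maximum of $N$ independent sums of $N$ random signs. It is of order $N^{-3/2}\sqrt{\ln N}$.

Let the learner copy a revealed label from the cell of $x_i$, and answer $-1$ if there is none. Its error is $N^{-1}(1-s^2)^{N-1}$, so $S_1\le N^{-1}(N-1)^{-1/2}$. Thus the upper bound in (11) is attained up to a constant.

## 7 Conclusion

The deviation measured on random labels is twice the area under the test error of empirical risk minimization, for any target that the machine realizes. Within universal constants, it is also the least area that any learner can guarantee, whether the noise rate or the number of noisy examples is varied. Without noise this equivalence can fail, by at most the square root of a logarithm.

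One constant remains undetermined. The largest possible advantage of a learner over the minimizer is exactly 2 in the limit of large samples. Over all finite samples we have shown only that it lies between 2 and 4.

## 8 Appendix 1. Proof of Theorem 1.

The coordinates of $y$ are independent with means $tz_i$, and $M(t)=Em(y)$ is affine in each mean. Given the other labels, the guess $\hat y_i$ has mean $n(m_i^--m_i^+)$. Hence

$$M'(t)=\frac12\sum_iz_iE(m_i^+-m_i^-)=-\frac1{2n}\sum_iz_iE\hat y_i=p(z,t)-\frac12.$$

Integration gives $a(z)=M(1)-M(0)+\frac12$. Here $M(1)=m(z)$. Since $\nu(f,y)=\frac12-\frac{y\cdot f}{2n}$,

$$M(0)=\frac12-\frac12E\max_{f\in T}\Big(\frac{\varepsilon\cdot f}n-2c(f)\Big).$$

The theorem is proved.

## 9 Appendix 2. Proof of Theorem 2.

We write $I$ for mutual information and $K$ for Kullback–Leibler divergence, with natural logarithms. The following lemma is a martingale form of the chaining of mutual information (Asadi, Abbe and Verdú, 2018).

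**Lemma 1.** *Let $Z\in\{\pm1\}^n$ be jointly distributed with $\varepsilon$. Let $Y_s$, $0\le s\le1$, be observations of $Z$, conditionally independent of $\varepsilon$ given $Z$. Suppose that $Y_0$ is independent of $Z$, and that $Y_r$ can be generated from $Y_s$ whenever $r<s$. Put $\Delta(s)=E|Z-E(Z\mid Y_s)|^2$, and suppose that*

$$I(Z;Y_s)\le\int_0^sr\,k(r)\,dr$$

*for some $k\ge0$. Then, for every $\beta>0$,*

$$E\,\varepsilon\cdot Z\le\frac1{2\beta}\int_0^1k(s)\,ds+\beta\int_0^1\Delta(s)\,ds+(1-\beta)\Delta(1).\tag{12}$$

*Proof.* Put $s_j=j/N$, and generate each $Y_{s_{j-1}}$ from $Y_{s_j}$. Then

$$u_j=E(Z\mid Y_{s_j}),\qquad v_j=E(\varepsilon\mid Y_{s_j})$$

are martingales for the same filtration, and $v_0=0$.

A distribution on the cube with mean $v$ has divergence from the uniform distribution at least $v\cdot v-\ln Ee^{v\cdot\varepsilon}\ge|v|^2/2$. Therefore

$$B_j:=E|v_j|^2\le2I(\varepsilon;Y_{s_j})\le2I(Z;Y_{s_j})\le2\int_0^{s_j}r\,k(r)\,dr.$$

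By orthogonality of martingale increments and the inequality between arithmetic and geometric means,

$$E\,v_N\cdot u_N\le\sum_{j=1}^N\frac{B_j-B_{j-1}}{4\beta s_j}+\beta\sum_{j=1}^Ns_j\big(\Delta(s_{j-1})-\Delta(s_j)\big).$$

In the first sum, each $B_j$ with $j\ge1$ has a nonnegative coefficient. Replacing it by its upper bound shows that this sum is at most $\frac1{2\beta}\int_0^1k$. The second sum equals $N^{-1}\sum_{j<N}\Delta(s_j)-\Delta(1)$. Since $\Delta$ is monotone, this tends to $\int_0^1\Delta-\Delta(1)$.

Finally, because $Z$ has coordinates $\pm1$,

$$E\,\varepsilon\cdot Z-E\,v_N\cdot u_N=E\,\varepsilon\cdot(Z-u_N)\le E\|Z-u_N\|_1=\Delta(1).$$

The lemma is proved.

Now let $y$ be the noisy version of $Z$ with parameter $t$, and let $y_{-i}$ omit coordinate $i$. Put

$$\mu_i=E(Z_i\mid y_{-i}),\qquad V(t)=\sum_iE(1-\mu_i^2).$$

The function $V$ is nonincreasing, since further noise can always be added. Any guess of $Z_i$ from $y_{-i}$ errs with probability at least $\frac12E(1-|\mu_i|)\ge\frac14E(1-\mu_i^2)$. Thus every learner satisfies

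$$V(t)\le4n\,Ep(Z,t).\tag{13}$$

To differentiate $I(Z;y)$, give each coordinate its own parameter $t_i$. With $\kappa(t)=\int_0^t\operatorname{artanh}r\,dr$, the chain rule gives

$$I(Z;y)=I(Z;y_{-i})+E\big(\kappa(t_i)-\kappa(t_i\mu_i)\big).$$

Neither the first term nor $\mu_i$ depends on $t_i$. Hence

$$\frac{dI}{dt}=\sum_iE\big(\operatorname{artanh}t-\mu_i\operatorname{artanh}(t\mu_i)\big)=\sum_iE\int_0^t\frac{(1-\mu_i^2)\,dr}{(1-r^2)(1-r^2\mu_i^2)}\le\frac{\operatorname{artanh}t}{1-t^2}\,V(t).$$

Let $Y_s$ be $y$ at $t=\tanh s$. Then $dI/ds\le sV(\tanh s)$ and $\Delta(s)\le V(\tanh s)$. Apply Lemma 1 with $\beta=1$, and use $\tanh s\ge s\tanh1$ on $[0,1]$. Since $\tanh1>3/4$,

$$E\,\varepsilon\cdot Z\le\frac32\int_0^1V(\tanh s)\,ds\le\frac{3}{2\tanh1}\int_0^1V(t)\,dt\le2\int_0^1V(t)\,dt.\tag{14}$$

By (13) and (14), $E\,\varepsilon\cdot Z\le8n\,Ea(Z)$ for every joint distribution of $\varepsilon$ and $Z$. Taking $Z$ to attain the maximum in (6) proves that inequality.

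The statement about the penalized minimizer now follows from (5) with $c=4a$. Restricting the maximum in (6) to $T$ gives the lower bound in (7), and Theorem 1 gives the upper bound.

## 10 Appendix 3. Proofs of Theorems 4 and 3.

Let $\gamma$ be the standard normal distribution on $\mathbb R^d$. The next lemma is related to the convex-order inequality of Hargé (2004), which concerns log-concave densities with respect to $\gamma$. Here the density is log-convex.

**Lemma 2.** *Let $\phi$ be a maximum of finitely many affine functions. Let $Y$ have distribution proportional to $e^\phi\,d\gamma$, and let $G'$ be an independent standard normal vector. If $\psi$ is smooth and convex, with bounded gradient and Hessian, then*

$$E\psi\big(\nabla\phi(Y)+G'\big)\le E\psi(Y).$$

*Proof.* The functions $k^{-1}\ln\sum_je^{kL_j}$ converge uniformly to the maximum of the affine functions $L_j$. Their gradients are uniformly bounded and converge almost everywhere. We may therefore assume that $\phi$ is smooth and convex, with bounded gradient and Hessian. Put

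$$U_r=rY+(1-r)\nabla\phi(Y)+\sqrt{1-r^2}\,G'.$$

For $0<r<1$,

$$\frac d{dr}E\psi(U_r)=E\,\nabla\psi(U_r)\cdot\big(Y-\nabla\phi(Y)\big)-\frac r{\sqrt{1-r^2}}\,E\,\nabla\psi(U_r)\cdot G'.$$

The logarithm of the density of $Y$ has gradient $\nabla\phi(y)-y$. Integration by parts in $Y$ turns the first term into

$$E\operatorname{tr}\Big(\nabla^2\psi(U_r)\big(r\,\mathrm{Id}+(1-r)\nabla^2\phi(Y)\big)\Big).$$

Integration by parts in $G'$ turns the subtracted term into $rE\operatorname{tr}\nabla^2\psi(U_r)$. The derivative is thus

$$(1-r)\,E\operatorname{tr}\big(\nabla^2\psi(U_r)\nabla^2\phi(Y)\big),$$

which is nonnegative because both Hessians are positive semidefinite. Comparing $r=0$ with $r=1$ proves the lemma.

**Proof of Theorem 4.** Let $Z$ take the distinct values $z_1,\dots,z_N$ with probabilities $\pi_k>0$. For $s>0$ and $c\in\mathbb R^N$ put

$$\phi_c(y)=\max_k(z_k\cdot y-c_k),\qquad J(s,c)=\frac1s\ln Ee^{s\phi_c(G)}+\sum_k\pi_kc_k.$$

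This is a weighted form of the Wills functional, whose connection with coding is studied by Mourtada (2023).

Adding a constant to all the $c_k$ does not change $J(s,c)$. When $\min_kc_k=0$, Jensen's inequality gives $J(s,c)\ge\sum_k\pi_kc_k$. Hence the minimum $J(s)=\min_cJ(s,c)$ is attained.

Since $G\cdot z_k\le\phi_c(G)+c_k$, Jensen's inequality also gives $E\,G\cdot Z\le J(s)$. For the choice $c_k=s|z_k|^2/2$ we have $Ee^{s\phi_c(G)}\le N$. Therefore

$$E\,G\cdot Z\le J(s)\le\frac{\ln N}s+\frac s2E|Z|^2.\tag{15}$$

Fix $s$ and a minimizing $c$. Let $Y$ have the distribution $Q_s$ proportional to $e^{s\phi_c}d\gamma$. The maximizing index in $\phi_c(Y)$ is almost surely unique, and the equations $\partial J/\partial c_k=0$ read

$$P\{\nabla\phi_c(Y)=z_k\}=\pi_k.$$

Thus $s\nabla\phi_c(Y)+G'$ has the distribution $P_s$ of $sZ+G'$. Apply Lemma 2 with $\phi=s\phi_c$ and

$$\psi(y)=\ln\frac{dP_s}{d\gamma}(y)=\ln\sum_k\pi_ke^{sz_k\cdot y-s^2|z_k|^2/2}.$$

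We obtain

$$K(P_s\|\gamma)\le E\psi(Y)=K(Q_s\|\gamma)-K(Q_s\|P_s)\le K(Q_s\|\gamma).\tag{16}$$

Each function $J(\cdot,c)$ is nondecreasing, and hence so is $J$. At a point of differentiability of $J$, the function $J(\cdot,c)$ for a minimizing $c$ touches it from above. There,

$$J'(s)=\frac{\partial J}{\partial s}(s,c)=\frac{K(Q_s\|\gamma)}{s^2}.$$

Write $I(s)=I(Z;sZ+G')$, so that $K(P_s\|\gamma)=s^2E|Z|^2/2-I(s)$. By (16),

$$J'(s)\ge\tfrac12E|Z|^2-I(s)/s^2$$

almost everywhere. The increment of a nondecreasing function is at least the integral of its derivative. Integrating over $[r,S]$ and using (15) at both ends gives

$$E\,G\cdot Z\le\frac{\ln N}S+\frac r2E|Z|^2+\int_r^S\frac{I(s)}{s^2}\,ds.$$

Let $r\to0$ and $S\to\infty$. The identity of Guo, Shamai and Verdú (2005) states that $I(s)=\int_0^suD(u)\,du$. Exchanging the integrals gives (9).

A smaller constant in (9) would improve (8) through the proof below, contrary to Section 6.2.

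**Proof of Theorem 3.** Regard a finite set $F$ of rules as unit vectors in their span in $L^2(P)$. Let $G$ be standard normal in that space, and let $Z\in F$ be any function of $G$, with distribution $\pi$.

Draw a target from $\pi$, independently of the inputs, and put $t=s/\sqrt n$. Given the examples other than the $i$th, the posterior weight of $f$ is proportional to

$$\pi(f)\exp\Big(\operatorname{artanh}(t)\sum_{j\ne i}y_jf(x_j)\Big).$$

Given the target $f_0$, the central limit theorem shows that these exponents converge jointly in distribution to $s(sf_0+G')\cdot f$. Since all $f$ have norm one, the limiting weights are the posterior weights in the model of Theorem 4.

Let $\bar f$ be the posterior mean. It is independent of $x_i$. As in (13), any learner errs at $x_i$ with probability at least

$$\tfrac14E\big(1-\bar f(x_i)^2\big)=\tfrac14E\big(1-\|\bar f\|^2\big)\longrightarrow\tfrac14D(s).$$

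Fatou's lemma and Theorem 4 now give

$$\liminf\sqrt n\sum_f\pi(f)A_n(f)\ge\frac14\int_0^\infty D(s)\,ds\ge\frac14E\,G\cdot Z.\tag{17}$$

For (a), let $Z$ maximize $G\cdot f-4\alpha(f)$. Then (17) gives $E\max_F(G\cdot f-4\alpha(f))\le0$. Use the penalty $c=2\alpha/\sqrt n$, assigning to each labeling the least penalty of a rule that realizes it. By Theorem 1,

$$\sqrt n\,A_n'(f)\le2\alpha(f)+\frac12E\max_{g\in F}\Big(\frac1{\sqrt n}\sum_i\varepsilon_ig(x_i)-4\alpha(g)\Big).$$

The maxima have bounded second moments, so the central limit theorem shows that the last term has a nonpositive limit.

For (b), the functions $(x,\varepsilon)\mapsto\varepsilon f(x)$ form a bounded VC class. Its empirical process converges to the corresponding Gaussian process, and the suprema have bounded second moments (van der Vaart and Wellner, 1996, Sections 2.5, 2.6 and 2.14). Hence $w$ exists and equals the supremum of $E\max_FG\cdot f$ over finite $F\subset\mathcal F$. Apply (17) to the maximizer $Z$ of $G\cdot f$, and take the supremum over $F$.

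## 11 Appendix 4. Proof of Theorem 5.

Define $V(q,t)$ like $V(t)$, with each label revealed with probability $q$. The following comparison is an instance of the tensorization of the "less noisy" order (see Polyanskiy and Wu, 2020). We give a direct proof.

**Lemma 3.** *For $0<q,t\le1$ and $\tau^2=qt^2/(1-t^2+qt^2)$,*

$$V(\tau)\le V(q,t)\le V(t\sqrt q).$$

*Proof.* Fix $i$, and change the channel of one coordinate $j\ne i$ at a time. Condition on the observations outside $\{i,j\}$. Let $u$ be the conditional mean of $Z_j$, and write the conditional mean of $Z_i$ given $Z_j$ as $b_0+b_1Z_j$.

If $|u|=1$, observing coordinate $j$ gives no information. Otherwise, $y_j$ has variance $1-t^2u^2$ and covariance $t(1-u^2)$ with $Z_j$. Regression on a binary variable is linear, so revealing $y_j$ with probability $q$ lowers the mean squared error of $Z_i$ by

$$b_1^2(1-u^2)^2\,\frac{qt^2}{1-t^2u^2}.$$

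Taking reciprocals shows that

$$\frac{qt^2}{1-qt^2u^2}\le\frac{qt^2}{1-t^2u^2}\le\frac{\tau^2}{1-\tau^2u^2}.$$

The outer expressions correspond to labels that are always revealed, with parameters $t\sqrt q$ and $\tau$. The lemma is proved.

*Upper bound in (10).* Let $Z$ have any distribution on $T$, and let $p_0$ be the error of the unpenalized minimizer of Section 2. At $q=s^2$, the Bayes rule has mean error

$$\frac1{2n}\sum_iE(1-|\mu_i|)\le\frac{V(s^2,t)}{2n}\le\frac{V(st)}{2n}\le2Ep_0(Z,st),$$

by Lemma 3 and (13). By Theorem 1, its integral over $s$ is at most $R/t$. Learners can be mixed, so their vectors of areas form a convex subset of $\mathbb R^T$. The minimax theorem gives $S_t\le R/t$.

*Lower bound in (10).* Let $Z$ maximize $\varepsilon\cdot f$ over $T$. For any learner put $b=E\int_0^1p(Z,s^2,t)\,ds$, which is at most its largest area on $T$. For $t<1$ and $q=s^2$ we have $\tau\le\min(1,s/\sqrt{1-t^2})$. The argument for (13), Lemma 3 and (14) give

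$$4nb\ge\int_0^1V(s^2,t)\,ds\ge\sqrt{1-t^2}\int_0^1V(r)\,dr\ge\frac n2\sqrt{1-t^2}\,R.$$

*Upper bound in (11).* Keep $Z$ and $b$, with $t=1$. Let $Y_s$ reveal each coordinate of $Z$ with probability $s^2$. Put $\bar p(s)=Ep(Z,s^2,1)$, and let $\eta$ be the binary entropy function. Differentiating one coordinate at a time, then using Fano's inequality and the concavity of $\eta$, gives

$$\frac d{ds}I(Z;Y_s)=2s\sum_iH\big(Z_i\mid(Y_s)_{-i}\big)\le2sn\,\eta(\bar p(s)),$$

where $H$ denotes conditional entropy. Also $\Delta(s)\le4n\bar p(s)$ and $\Delta(1)=0$. Lemma 1 and concavity yield $R\le\eta(b)/\beta+4\beta b$ for every $\beta>0$. Hence

$$R\le4\sqrt{b\,\eta(b)}\le4b\sqrt{1+\ln(1/b)}.$$

The last function, extended by $0$ at $b=0$, is continuous and increasing on $[0,1]$. Taking the infimum over learners proves (11). Its optimality was shown in Section 6.3.

## References

Abbara, A., Aubin, B., Krzakala, F., and Zdeborová, L. (2020). Rademacher complexity and spin glasses: a link between the replica and statistical theories of learning. arXiv:1912.02729.

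Asadi, A., Abbe, E., and Verdú, S. (2018). Chaining mutual information and tightening generalization bounds. In *Advances in Neural Information Processing Systems 31*.

Bartlett, P., Boucheron, S., and Lugosi, G. (2002). Model selection and error estimation. *Machine Learning*, 48:85–113.

Cesa-Bianchi, N., Freund, Y., Haussler, D., Helmbold, D., Schapire, R., and Warmuth, M. (1997). How to use expert advice. *Journal of the ACM*, 44:427–485.

Cover, T. (1965). Behavior of sequential predictors of binary sequences. In *Transactions of the Fourth Prague Conference on Information Theory*.

Guo, D., Shamai, S., and Verdú, S. (2005). Mutual information and minimum mean-square error in Gaussian channels. *IEEE Transactions on Information Theory*, 51:1261–1282.

Hargé, G. (2004). A convex/log-concave correlation inequality for Gaussian measure and an application to abstract Wiener spaces. *Probability Theory and Related Fields*, 130:415–440.

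Koltchinskii, V. (2001). Rademacher penalties and structural risk minimization. *IEEE Transactions on Information Theory*, 47:1902–1914.

Liu, J. (2025). Simple and sharp generalization bounds via lifting. Preprint.

Liu, J. and Zadik, I. (2026). A Bayesian proof of the Bernoulli theorem. Preprint.

Méasson, C., Montanari, A., Richardson, T., and Urbanke, R. (2009). The generalized area theorem and some of its consequences. *IEEE Transactions on Information Theory*, 55:4793–4821.

Mourtada, J. (2023). Universal coding, intrinsic volumes, and metric complexity. Preprint.

Polyanskiy, Y. and Wu, Y. (2020). Application of the information-percolation method to reconstruction problems on graphs. *Mathematical Statistics and Learning*, 2:1–24.

Sabato, S., Srebro, N., and Tishby, N. (2013). Distribution-dependent sample complexity of large margin learning. *Journal of Machine Learning Research*, 14:2119–2149.

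van der Vaart, A. and Wellner, J. (1996). *Weak Convergence and Empirical Processes*. Springer, New York.

Vapnik, V. and Chervonenkis, A. (1989). The necessary and sufficient conditions for consistency of the empirical risk minimization method. English translation in *Pattern Recognition and Image Analysis*, 1(3):283–305.

Vapnik, V., Levin, E., and Le Cun, Y. (1994). Measuring the VC-dimension of a learning machine. *Neural Computation*, 6:851–876.

Zadik, I. (2026). A Bayesian proof and interpretation of Talagrand's majorizing measure theorem. Preprint.
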